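# Partial AUC Maximization from Positive-unlabeled Streams with Adversarial Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for maximizing the partial area under the ROC curve (pAUC) from positive and unlabeled (PU) data assume that the negatives are i.i.d. We show that this assumption can be removed. In our setting, the learner holds i.i.d. positives and scores an unlabeled stream on arrival. The stream mixes fresh positives with arbitrary negatives, and no label is ever revealed. For every class of score functions with finite VC dimension $d$, one algorithm competes with the best score function in hindsight at the i.i.d. rate, simultaneously on every time window and every range of false positive rates. It needs no class-prior and runs in polynomial time given an empirical risk minimization oracle. With more labeled positives, it also withstands negatives that react to its scores. Finite VC dimension is necessary, so this adversarial problem is characterized by the VC dimension rather than the Littlestone dimension. The analysis starts from an exact minimax theorem: the worst adversary simply replays positives. Consequently, giving up $\epsilon$ in true positive rate keeps the worst-case regret at $\Theta(d/\epsilon)$ on streams of any length.

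## 1 Introduction

Detection systems usually operate within a narrow range $[\alpha,\beta]$ of false positive rates (FPRs). The pAUC measures the average true positive rate (TPR) on that range. In security, medicine, and advertising, confirmed positives are often the only available labels, so the pAUC has to be maximized from PU data.

Kumagai et al. (2026) derived a pAUC estimator from $N^{\rm p}$ positive and $N$ unlabeled instances with a known class-prior $\pi$. For a class of VC dimension $d$, they bounded its uniform error by

$$
O\left(\frac{1}{(\beta-\alpha)(1-\pi)}\left[\sqrt{\frac{d\log N}{N}}+\sqrt{\frac{d\log N^{\rm p}}{N^{\rm p}}}\right]\right). \tag{1}
$$

This guarantee requires the training and deployment negatives to come from one distribution. However, the negative class consists of everything that is not the target. It changes whenever new software, patients, or users appear, and the learner has no labeled examples of it.

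Online learning theory suggests that such an assumption is unavoidable. Classifying arbitrary sequences requires finite Littlestone dimension, which excludes even thresholds on the line (Littlestone, 1988; Ben-David et al., 2009). With an FPR constraint, the best mixture in hindsight is unattainable in general even for finitely many classifiers (Bernstein et al., 2010). Both obstacles persist when every label is revealed.

In this paper, we show that randomness in the positive class alone removes both obstacles. Our contributions are the following:

1. We determine the exact minimax regret against adversarial negatives at a fixed TPR, for every class and every known positive distribution.
2. For every VC class, we give an algorithm that uses finitely many positives and attains a bound of the form (1) against arbitrary negatives. The bound holds for all windows and FPR ranges at once, without the class-prior.
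3. We show that finite VC dimension is necessary, and that the regret and the number of positives at a fixed TPR are optimal up to a logarithm added to $d$. We also show that learners restricted to the class can fail.

## 2 Related Work

The pAUC has been maximized from fully labeled data (Narasimhan & Agarwal, 2013) and from PU data (Iwata et al., 2020; Kumagai et al., 2026) in the i.i.d. setting. Kar et al. (2014) gave online methods, including one with buffered positives and streamed negatives. Their guarantees concern convex surrogates for linear models and need labels. We treat the pAUC itself for arbitrary VC classes.

Neyman–Pearson classification minimizes one error subject to a bound on the other. Its VC theory assumes that both classes are i.i.d. (Scott & Nowak, 2005; Kalan & Kpotufe, 2024). Blanchard et al. (2010) observed that unlabeled data can replace one class without knowledge of the class-prior, and we use this observation. For i.i.d. labeled data, Gibbs & Tibshirani (2025) combine classifiers for different operating points into one predictor. Section 4.4 solves a similar problem on arbitrary sequences.

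VC classes are learnable online when the adversary is smoothed (Haghtalab et al., 2021; Blanchard et al., 2026). Our negatives are unrestricted. The closest result is that of Goel et al. (2023), who learn VC classes with abstention when arbitrary instances are injected into an i.i.d. stream. Their general result assumes realizable labels, label feedback, and a known distribution. We assume none of these.

Our proofs borrow several techniques:

- Predicting by increments of a potential with a simulated future goes back to Cover (1965) and Rakhlin et al. (2012). Haghtalab et al. (2022) use simulated samples against smoothed adversaries.
- We handle all windows with the Prod update (Cesa-Bianchi et al., 2007), as in Daniely et al. (2015).
- Averaging independent copies to resist adaptivity follows Hassidim et al. (2020) and Blanc (2023).

## 3 Preliminaries

Let $P$ be the distribution of positive instances on $\mathcal X$. A *test* is a function $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of raising an *alarm*, that is, of predicting that $x$ is positive. Its TPR is $Ph:=\mathbb E_{x\sim P}[h(x)]$. For a finite multiset $M$, we write $M(h):=\sum_{x\in M}h(x)$.

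Given a class $\mathcal S$ of score functions, let $\mathcal C$ consist of $\emptyset$, $\mathcal X$, and all sets $\{s>c\}$ and $\{s\ge c\}$ with $s\in\mathcal S$ and $c\in\mathbb R$. Let $d$ be the VC dimension of $\mathcal C$, and let $\mathcal H$ be the set of finite convex combinations of its indicators. Suprema over classes are assumed to be measurable.

We use the VC inequality (see Boucheron et al., 2005, Section 3). For i.i.d. $Z_1,\dots,Z_\ell\sim P$, with probability at least $1-\delta$,

$$
\sup_{h\in\mathcal H}\Big|\sum_{i=1}^{\ell}(h(Z_i)-Ph)\Big|\le C\sqrt{\ell\,(d+\log(1/\delta))}. \tag{2}
$$

Here and below, $C$ denotes a universal constant.

The ROC curve of a list of scored instances joins the (FPR, TPR) pairs of consecutive thresholds by segments. If $R(u)$ is its greatest height at FPR at most $u$, then for $0\le\alpha<\beta\le1$,

$$
{\rm pAUC}(\alpha,\beta):=\frac1{\beta-\alpha}\int_\alpha^\beta R(u)\,du .
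$$

## 4 Proposed Method

Section 4.1 defines the problem, and Section 4.2 solves it for one TPR and known $P$. Section 4.3 replaces $P$ by a sample. Section 4.4 combines all TPRs and windows into one score.

### 4.1 Problem Setting

The learner receives $N^{\rm p}$ i.i.d. instances from an unknown $P$. In each round $t=1,\dots,N$, an adversary chooses a hidden label. If the label is positive, $x_t$ is a fresh draw from $P$. Otherwise, the adversary chooses any $x_t\in\mathcal X$. The learner sees $x_t$ and immediately outputs a possibly randomized score $\hat s_t$. It receives no feedback.

An *oblivious* adversary knows $P$, the algorithm, and the earlier stream instances. An *adaptive* adversary also sees the earlier scores. Neither sees the labeled sample.

A *window* $I$ is an interval of rounds. We write $N_I^+$ and $N_I^-$ for its numbers of positives and negatives. The goal is that, on every window, the scores $\hat s_t$ have nearly the pAUC of the best $s\in\mathcal S$ for that window.

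### 4.2 Optimal Tests with a Known Positive Distribution

Once the TPR is fixed, minimizing false alarms amounts to minimizing all alarms, which needs no labels. Let $\mathcal G$ be any nonempty set of tests, and let $\tau\in[0,1]$. A *$\tau$-strategy* uses $x_1,\dots,x_{t-1}$ to choose a test $f_t$ with $Pf_t\ge\tau$. Its *regret* is the supremum, over all finite sequences, of

$$
\sum_t f_t(x_t)-\inf_{h\in\mathcal G}\sum_t h(x_t).
$$

**Theorem 4.1.** *The least regret of a $\tau$-strategy is exactly*

$$
R^*(\mathcal G,\tau):=\sup_\kappa\ \mathbb E\Big[\sup_{h\in\mathcal G}\sum_{i=1}^{\kappa}(\tau-h(Z_i))\Big],
$$

*where $Z_1,Z_2,\dots$ are i.i.d. from $P$ and $\kappa$ ranges over bounded stopping times.*

*Proof.* On the sequence $Z_1,\dots,Z_\kappa$, optional stopping gives $\mathbb E\sum_{t\le\kappa}f_t(Z_t)\ge\tau\,\mathbb E\kappa$. Hence the regret is at least $R^*$.

Conversely, suppose that $R^*<\infty$, and define

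$$
V_0(M):=\inf_{h\in\mathcal G}M(h),\qquad V_{j+1}(M):=\min\{V_0(M),\ \mathbb E V_j(M+Z_1)-\tau\}.
$$

By backward induction, $-V_j(\emptyset)$ is the optimal stopping value over $\kappa\le j$. Induction also shows that $V_j$ decreases in $j$ and that adding a point to $M$ increases $V_j(M)$ by an amount in $[0,1]$. Thus $V:=\lim_jV_j$ is finite, and

$$
V(\emptyset)=-R^*,\qquad V\le V_0,\qquad V(M)\le\mathbb EV(M+Z_1)-\tau .
$$

Let $f_t(x):=V(M_t+x)-V(M_t)$, where $M_t=\{x_1,\dots,x_{t-1}\}$. The last inequality gives $Pf_t\ge\tau$. Finally, $\sum_{t\le N}f_t(x_t)=V(M_{N+1})-V(\emptyset)\le V_0(M_{N+1})+R^*$. ∎

The value $R^*$ involves only i.i.d. data. This is why the VC dimension controls it.

### 4.3 Tests with PU Data

We split the labeled positives into three parts of size $n:=\lfloor N^{\rm p}/3\rfloor$. The first has empirical distribution $\hat P$. The other two are $z_1,\dots,z_n$ and $z'_1,\dots,z'_n$. For $\delta\in(0,1/2]$ and a sufficiently large universal constant $c_0$, set

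$$
\Lambda:=c_0\big(d+\log(nN/\delta)\big),\qquad \epsilon_0:=\sqrt{\Lambda/n},\qquad m:=\lceil1/\epsilon_0\rceil,
$$

and let $\mathcal E:=\{2^i\epsilon_0:i=0,1,\dots\}\cap(0,1/16]$. We assume $\epsilon_0\le1/16$, since otherwise always raising an alarm meets our guarantees.

An *expert* is a triple $e=(I,k,\epsilon)$ consisting of a window, a level $k\in\{1,\dots,m\}$, and a slack $\epsilon\in\mathcal E$, with $k/m+6\epsilon\le1$. It aims at TPR $k/m$ and is *active* in the rounds of $I$. Put $\tau:=k/m+4\epsilon$ and $\mathcal H_e:=\{h\in\mathcal H:\hat Ph\ge\tau+2\epsilon\}$. For $j=0,\dots,n$, define

$$
\psi_j(M):=\min_{0\le l\le j}\ \inf_{h\in\mathcal H_e}\Big[M(h)+\sum_{i=l+1}^{j}(h(z_i)-\tau)\Big]. \tag{3}
$$

For $t\in I$, let $M_t$ contain the instances of $I$ before round $t$. The expert's test $f_{t,e}$ is given by

$$
\phi_{t,j}(x):=\psi_j(M_t+x)-\psi_j(M_t),\qquad f_{t,e}:=\frac{1-3\epsilon}{n}\sum_{j=0}^{n-1}\phi_{t,j}. \tag{4}
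$$

Each $\phi_{t,j}$ takes values in $[0,1]$. The array $\psi_j(M_t)$ telescopes in two directions: summing over $t$ bounds the alarms, and summing over $j$ bounds the TPR.

### 4.4 pAUC Maximization with PU Data

A score function needs nested tests, whereas the experts' tests need not be nested. We combine them using another array indexed by $(t,j)$. Cell $(t,j)$ has a weight $w_e^{t,j}$ for each expert and a weight $\mu_k^{t,j}$ for each level. Its output $g^{t,j}(x)\in[0,1]^m$ is the lexicographically smallest solution of the linear program

$$
\max_{0\le g_1\le\dots\le g_m\le1}\ \sum_k\mu_k^{t,j}g_k\quad\text{subject to}\quad\sum_{e\text{ active}}\epsilon_ew_e^{t,j}\big(g_{k_e}-f_{t,e}(x)\big)\le0. \tag{5}
$$

Here $k_e$ and $\epsilon_e$ are the level and slack of $e$. Starting from $w_e^{1,j}=\mu_k^{t,0}=1$, we update

$$
\mu_k^{t,j+1}=\mu_k^{t,j}\exp\big(\epsilon_0[k/m-g_k^{t,j}(z'_{j+1})]\big), \tag{6}
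$$

$$
w_e^{t+1,j}=w_e^{t,j}\big(1+\epsilon_e[g_{k_e}^{t,j}(x_t)-f_{t,e}(x_t)]\big). \tag{7}
$$

Inactive experts keep their weights.

**Algorithm 1** (round $t$)

1. Form the tests (4) of the active experts.
2. For $j=0,\dots,n-1$, form $g^{t,j}$ by (5) and apply (6).
3. Set $g_{t,k}:=\frac1n\sum_{j<n}g_k^{t,j}$.
4. Observe $x_t$, draw $\xi_t$ uniformly from $(0,1]$, and output $\hat s_t:=\#\{k:\xi_t\le g_{t,k}(x_t)\}$.
5. Apply (7) for every $j$.

Since the tests are nested, the alarm $A_{t,k}:=\mathbf 1\{\hat s_t>m-k\}$ has probability $g_{t,k}(x_t)$.

The infimum in (3) is a linear program with one constraint. Its value lies on the lower convex hull of the pairs $(\hat Ph,\text{objective})$, which has at most $n+1$ vertices. Each supporting line is found by one weighted empirical risk minimization over $\mathcal C$. Algorithm 1 therefore takes ${\rm poly}(n,N)$ arithmetic operations and oracle calls.

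## 5 Main Results

All proofs are in Section A. The first result controls the TPR in every round and the alarms on every window.

**Theorem 5.1.** *Against any oblivious adversary, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) For all $t$ and $k$, $Pg_{t,k}\ge k/m-5\epsilon_0$.*

*(b) For all windows $I$, levels $k$, slacks $\epsilon\in\mathcal E$, and $h\in\mathcal H$ with $Ph\ge k/m+7\epsilon$,*

$$
\sum_{t\in I}A_{t,k}\le\sum_{t\in I}h(x_t)+\frac{2\Lambda}{\epsilon}.
$$

**Theorem 5.2.** *Against any oblivious adversary, with probability at least $1-\delta$, simultaneously for all windows $I$ containing both classes, all $s\in\mathcal S$, and all $0\le\alpha<\beta\le1$,*

$$
{\rm pAUC}_{I,\hat s}(\alpha,\beta)\ \ge\ {\rm pAUC}_{I,s}(\alpha,\beta)-100\left(1+\frac{N_I^+}{\beta N_I^-}\right)\sqrt{\frac{\Lambda}{\min\{n,L\}}}, \tag{8}
$$

*where $L=N_I^+$ and both pAUCs are computed from the hidden labels in $I$.*

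*If TPRs are instead measured under $P$, and the learner is credited with its worst TPR $\min_{t\in I}Pg_{t,k}$, then (8) holds with $L=N_I^++\beta N_I^-$. This version also allows $N_I^+=0$.*

With $\pi_I:=N_I^+/|I|$, the error in the second version is at most

$$
\frac{100}{\beta(1-\pi_I)}\left[\sqrt{\frac{\Lambda}{|I|}}+\sqrt{\frac{\Lambda}{n}}\right].
$$

This has the form of the i.i.d. bound (1), although the negatives are arbitrary and the proportion of positives is unknown and may change over time.

**Theorem 5.3.** *Let $N\ge1/\epsilon_0$ and $K:=\lceil3m\sqrt{N/\epsilon_0}\rceil$. There is an algorithm using $3nK=O(\Lambda\sqrt N\,\epsilon_0^{-7/2})$ labeled positives for which Theorems 5.1 and 5.2 hold against adaptive adversaries.*

At fixed accuracy and confidence, $O(d+\log N)$ labeled positives thus suffice against oblivious adversaries, and $\tilde O(d\sqrt N)$ suffice against adaptive ones.

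**Theorem 5.4.** *In (i) and (ii), let $2\le d<\infty$, $r:=\lfloor d/2\rfloor$, $0<\epsilon\le1/16$, and $\mathcal G:=\{h\in\mathcal H:Ph\ge\tau+\epsilon\}$.*

*(i) For every $P$ and $\tau\le1-\epsilon$, $R^*(\mathcal G,\tau)\le Cd/\epsilon$. For some $P$ and $\tau$, $R^*(\mathcal G,\tau)\ge r/(128\epsilon)$.*

*(ii) Let $N^{\rm p}\le r/(384\epsilon^2)$ and $\tau=1/2+3\epsilon$. If a learner always has expected TPR at least $\tau$, then its expected regret against $\mathcal G$ is at least $\epsilon N$ for some $P$ and some i.i.d. stream of negatives.*

*(iii) If $d=\infty$, then for every learner and every $N^{\rm p}$, there are a distribution $P$ and an oblivious stream on which some $s\in\mathcal S$ has pAUC $1$, while the learner's expected pAUC is at most $(\alpha+\beta)/2+o(1)$. Here $o(1)\to0$ as both class counts grow.*

*(iv) For linear score functions on $\mathbb R^2$, there are a distribution $P$ and an oblivious stream of negatives on which some test in $\mathcal H$ has TPR $1$ and raises no alarm, while every $\tau$-strategy with tests in $\mathcal H$ raises at least $\tau N/2$ alarms in expectation.*

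By (i) and (ii), the regret $\Lambda/\epsilon$ and the smallest slack $\sqrt{\Lambda/n}$ have the optimal order whenever $d\ge\log(nN/\delta)$. By (iii), finite VC dimension characterizes learnability. By (iv), refitting a model from $\mathcal S$ cannot replace our construction, even if it is refitted in every round.

## 6 Conclusion

For VC classes, maximizing the pAUC from PU data requires no statistical assumption on the negatives. The learner can match the best score function on every window without labels on the stream or a class-prior. Exchanging the roles of the classes in Theorem 5.1 gives a guarantee for anomaly detection with i.i.d. normal data and arbitrary attacks. Two questions remain open: whether the factor $\sqrt N$ in Theorem 5.3 is necessary, and what is possible when the adversary sees the labeled sample.

## A Theoretical Analysis

We analyze the experts, their combination, and the resulting ROC curves. We then treat adaptive adversaries and prove Theorem 5.4.

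Put $\delta_*:=(\delta/(30nN))^2$. There are at most $n^2N^2$ experts. Sections A.1–A.3 exclude ${\rm poly}(n,N)$ events, each of which is either a failure of (2) or has probability at most $ne^{-\Lambda/2}$. We fix $c_0\ge8$ so large that their total probability is at most $\delta_*$.

### A.1 Accuracy of the Experts

An oblivious stream is independent of the labeled sample, so we condition on it in Sections A.1 and A.2. By (2), we may assume that for all $h\in\mathcal H$ and $0\le l\le j\le n$,

$$
|\hat Ph-Ph|\le\epsilon_0,\qquad\sum_{i=l+1}^j(Ph-h(z_i))\le\sqrt{\Lambda(j-l)}. \tag{9}
$$

**Lemma A.1.** *Outside the excluded events, every expert $e=(I,k,\epsilon)$ has $Pf_{t,e}\ge k/m$ for all $t\in I$. Moreover, for every $h\in\mathcal H$ with $Ph\ge k/m+7\epsilon$,*

$$
\sum_{t\in I}f_{t,e}(x_t)\le(1-3\epsilon)\Big[\sum_{t\in I}h(x_t)+\frac{\Lambda}{4\epsilon}\Big].
$$

*Proof.* Let $B:=\Lambda/(4\epsilon)$. Every member of $\mathcal H_e$ has TPR at least $\tau+\epsilon$. Since $\sqrt{\Lambda\ell}\le\epsilon\ell+B$, (9) shows that the sum in (3) is at least $-B$. The choice $l=j$ makes it zero. Hence, for all $M$ and $j$,

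$$
\psi_0(M)-B\le\psi_j(M)\le\psi_0(M)=\inf_{h\in\mathcal H_e}M(h). \tag{10}
$$

Any $h$ as in the statement belongs to $\mathcal H_e$. If $M$ contains all instances of $I$, then

$$
\sum_{t\in I}\phi_{t,j}(x_t)=\psi_j(M)-\psi_j(\emptyset)\le M(h)+B.
$$

Averaging over $j$ proves the second claim.

For the first claim, restricting the minimum that defines $\psi_{j+1}$ to $l\le j$ gives $\psi_{j+1}(M_t)\le\psi_j(M_t+z_{j+1})-\tau$. Therefore,

$$
\phi_{t,j}(z_{j+1})\ge\tau+\psi_{j+1}(M_t)-\psi_j(M_t).
$$

Summing over $j$ and using (10), we obtain

$$
\frac1n\sum_{j<n}\phi_{t,j}(z_{j+1})\ge\tau-\frac Bn\ge\tau-\frac\epsilon4 .
$$

Given $\hat P$, the test $\phi_{t,j}$ depends only on $z_1,\dots,z_j$. By the Azuma–Hoeffding inequality, replacing each $\phi_{t,j}(z_{j+1})$ by $P\phi_{t,j}$ lowers this average by at most $\epsilon_0/2$, except with probability $e^{-\Lambda/2}$. Thus $Pf_{t,e}\ge\tau-\epsilon-3\epsilon=k/m$. ∎

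### A.2 Accuracy of the Nested Tests

The next lemma shows that nesting costs no TPR. Its proof uses the classical extremal property of comonotone sums (see Dhaene et al., 2002).

**Lemma A.2.** *Let $a_e,\mu_k\ge0$, and let $f_e$ be finitely many tests with $Pf_e\ge k_e/m$. Put $F:=\sum_ea_ef_e$ and, for $y\ge0$,*

$$
\Gamma(y):=\max\Big\{\sum_k\mu_kg_k:\ 0\le g_1\le\dots\le g_m\le1,\ \sum_ea_eg_{k_e}\le y\Big\}.
$$

*Then $\mathbb E_{Z\sim P}\,\Gamma(F(Z))\ge\sum_k\mu_kk/m$.*

*Proof.* Let $U$ be uniform on $[0,1]$, and let $Y:=\sum_ea_e\mathbf 1\{U\le k_e/m\}$. The vector $(\mathbf 1\{U\le k/m\})_k$ is feasible for $\Gamma(Y)$, so $\mathbb E\Gamma(Y)\ge\sum_k\mu_kk/m$.

The function $\Gamma$ is piecewise linear, concave, nondecreasing, and bounded. It is therefore a constant plus a nonnegative combination of functions $\min\{y,c\}$ with $c\ge0$. It remains to show that $\mathbb E\min\{F(Z),c\}\ge\mathbb E\min\{Y,c\}$.

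Order the indices $e$ by decreasing $k_e$. In this order, choose each $a'_e\in[0,a_e]$ as large as possible subject to $\sum_ea'_e\le c$. The indices with $U\le k_e/m$ form an initial segment, so

$$
\min\{Y,c\}=\sum_ea'_e\mathbf 1\{U\le k_e/m\}.
$$

Also $\min\{F,c\}\ge\sum_ea'_ef_e$. Taking expectations finishes the proof. ∎

**Lemma A.3.** *Outside the excluded events, $Pg_{t,k}\ge k/m-3\epsilon_0$ for all $t$ and $k$. Moreover, for all $I,k,\epsilon,h$ as in Theorem 5.1(b),*

$$
(1+\epsilon)\sum_{t\in I}g_{t,k}(x_t)\le\sum_{t\in I}h(x_t)+\frac\Lambda\epsilon . \tag{11}
$$

*Proof.* Condition on the first two parts of the sample, and assume the conclusions of Lemma A.1. By induction over the array, $w^{t,j}$, $\mu^{t,j}$, and $g^{t,j}$ depend only on $z'_1,\dots,z'_j$.

Fix $t$, and put $\Phi_j:=\sum_k\mu_k^{t,j}$ and $u_{j,k}:=k/m-g_k^{t,j}(z'_{j+1})$. Lemma A.2 with $a_e=\epsilon_ew_e^{t,j}$ shows that $\sum_k\mu_k^{t,j}u_{j,k}$ has nonpositive conditional mean. Since $e^y\le1+y+y^2$ for $|y|\le1$,

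$$
\mathbb E\Phi_n\le m(1+\epsilon_0^2)^n\le me^\Lambda.
$$

Thus $\Phi_n\le e^{2\Lambda}$ except with probability $me^{-\Lambda}$. In that case, (6) gives $\frac1n\sum_ju_{j,k}\le2\epsilon_0$ for every $k$. By the Azuma–Hoeffding inequality, replacing each $g_k^{t,j}(z'_{j+1})$ by $Pg_k^{t,j}$ costs at most a further $\epsilon_0$, except with probability $e^{-2\Lambda}$. This proves the first claim.

Now fix $j$. By the constraint in (5), the update (7) never increases the total weight. Each weight therefore stays below $n^2N^2\le e^{\Lambda/4}$. For $e=(I,k,\epsilon)$, let $G:=\sum_{t\in I}g_k^{t,j}(x_t)$ and $F:=\sum_{t\in I}f_{t,e}(x_t)$. We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(g-f)^2\le g+f$ for $f,g\in[0,1]$. Taking the logarithm of the final weight of $e$ gives

$$
(1-\epsilon)G\le(1+\epsilon)F+\frac{\Lambda}{4\epsilon}.
$$

Multiply by $(1+\epsilon)/(1-\epsilon)$ and apply Lemma A.1. Since $(1+\epsilon)^2(1-3\epsilon)\le1-\epsilon$, we obtain $(1+\epsilon)G\le\sum_{t\in I}h(x_t)+\Lambda/\epsilon$. Averaging over $j$ proves (11). ∎

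### A.3 From Alarms to the pAUC

This subsection uses only (11) and the bound $Pg_{t,k}\ge k/m-5\epsilon_0$. Its arguments are valid for both kinds of adversary.

*Proof of Theorem 5.1.* Part (a) follows from Lemma A.3. Given the past and $x_t$, we have $\mathbb Ee^{\epsilon A_{t,k}}\le\exp(\epsilon(1+\epsilon)g_{t,k}(x_t))$. By Markov's inequality, for each $(I,k,\epsilon)$,

$$
\sum_{t\in I}A_{t,k}\le(1+\epsilon)\sum_{t\in I}g_{t,k}(x_t)+\frac\Lambda\epsilon
$$

except with probability $e^{-\Lambda}$. Together with (11), this gives (b). ∎

*Proof of Theorem 5.2.* Let ${\rm TP}_k$ and ${\rm FP}_k$ count the alarms $A_{t,k}$ on the positives and negatives of $I$, with ${\rm TP}_0={\rm FP}_0=0$. Let ${\rm TP}(h)$ and ${\rm FP}(h)$ be the corresponding sums of $h(x_t)$.

In a positive round, $A_{t,k}$ has conditional mean $Pg_{t,k}$. By Hoeffding's lemma, the product of $\exp(\epsilon(Pg_{t,k}-A_{t,k})-\epsilon^2)$ over the positive rounds of $I$ has mean at most one. Also, the positives of each window form a consecutive run of one i.i.d. sequence, and (2) applies to each of the at most $N^2$ runs. Outside the excluded events, we thus have, for all $I,k,\epsilon,h$,

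$$
{\rm TP}_k\ge N_I^+\Big(\frac km-6\epsilon\Big)-\frac\Lambda\epsilon,\qquad {\rm TP}(h)\le N_I^+(Ph+\epsilon)+\frac\Lambda\epsilon .
$$

Given $h\in\mathcal H$, choose $k:=\max\{0,\lfloor m(Ph-7\epsilon)\rfloor\}$. Then $k/m\ge Ph-8\epsilon$, so ${\rm TP}_k\ge{\rm TP}(h)-15\epsilon N_I^+-2\Lambda/\epsilon$. We subtract this from the bound in Theorem 5.1(b), which holds trivially for $k=0$. With $\Delta:=15\epsilon N_I^++4\Lambda/\epsilon$, we obtain

$$
{\rm TP}_k\ge{\rm TP}(h)-\Delta,\qquad {\rm FP}_k\le{\rm FP}(h)+\Delta. \tag{12}
$$

Under $P$, the TPR at level $k$ is at least $Ph-13\epsilon$ in every round. Let $\zeta:=\Delta/N_I^+$ in the first version of the theorem and $\zeta:=13\epsilon$ in the second. Let $\eta:=\Delta/N_I^-$.

Let $\bar R(u)$ be the supremum of the TPRs of tests in $\mathcal H$ whose FPR on $I$ is at most $u$, and set $\bar R(u):=0$ for $u<0$. On $[0,1]$, this function is concave and nondecreasing, and it dominates the ROC curve of every $s\in\mathcal S$. By (12), the learner's curve satisfies $\hat R(u)\ge\bar R(u-\eta)-\zeta$.

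Monotonicity gives $\int_\alpha^\beta(\bar R(u)-\bar R(u-\eta))\,du\le\eta$. Concavity gives $\bar R(u)-\bar R(u-\eta)\le\eta/u$ for $u>0$. Hence the loss in pAUC is at most

$$
\zeta+\frac{\eta}{\max\{\beta-\alpha,\alpha\}}\le\zeta+\frac{2\eta}{\beta}.
$$

Finally, put $\epsilon_I:=\sqrt{\Lambda/\min\{n,L\}}$. If $\epsilon_I>1/32$, then (8) is trivial. Otherwise, choose $\epsilon\in\mathcal E\cap[\epsilon_I,2\epsilon_I)$. Then $\Delta\le34\epsilon_IL$, and substitution gives (8) in both versions. ∎

### A.4 Adaptive Adversaries

*Proof of Theorem 5.3.* We run $K$ copies of Algorithm 1 on disjoint samples and the same stream. The state of each copy depends only on its sample and the stream.

For the current instance, let $q_c(i)$ be the probability that copy $c$ gives the score $i\in\{0,\dots,m\}$, and let $q:=\frac1K\sum_cq_c$. Put $\gamma:=\epsilon_0/m$ and $\theta(y):=y^2/(y+\gamma)$. We output each score $i\ge1$ with probability

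$$
p(i):=(1-\epsilon_0)\,\theta(q(i)),
$$

and we output $0$ otherwise.

Since $y-\gamma\le\theta(y)\le y$, each resulting test lies below the average of the copies' tests, by at most $2\epsilon_0$. If every copy satisfies the conclusions of Lemma A.3, Section A.3 therefore applies.

Fix a copy $c$. Consider a reference execution in which the score distribution $p'$ is formed in the same way from

$$
q'(i):=\frac1K\Big(1+\sum_{c'\ne c}q_{c'}(i)\Big).
$$

We have $0\le q'(i)-q(i)\le1/K$. Since $\theta$ is increasing and 1-Lipschitz, $0\le p(0)-p'(0)\le m/K\le\epsilon_0/3$. As $p(0)\ge\epsilon_0$, it follows that $p'$ is a distribution with $p'(0)\ge\epsilon_0/2$.

The function $\sqrt\theta$ is $\gamma^{-1/2}$-Lipschitz. For $i\ge1$, this gives

$$
\frac{(p'(i)-p(i))^2}{p'(i)}\le4\big(\sqrt{\theta(q'(i))}-\sqrt{\theta(q(i))}\big)^2\le\frac4{\gamma K^2}.
$$

Adding the term for $i=0$ yields $\chi^2(p\|p')\le6m^2/(\epsilon_0K^2)\le1/N$.

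This holds in every round for every history. The likelihood ratio of the true execution to the reference execution thus has second moment at most $(1+1/N)^N\le e$.

In the reference execution, the stream is independent of the sample of copy $c$. The conclusions of Lemma A.3 therefore fail for this copy with probability at most $\delta_*$. By the Cauchy–Schwarz inequality, they fail with probability at most $\sqrt{e\delta_*}$ in the true execution. Since $K\le7\sqrt N\epsilon_0^{-3/2}\le7nN$, the total failure probability is at most $K\sqrt{e\delta_*}+\delta_*\le\delta$. ∎

### A.5 Optimality

*Proof of Theorem 5.4.* **(i)** Let $D_\ell$ be the left side of (2). Then $R^*\le\mathbb E\sup_{\ell\ge0}(D_\ell-\epsilon\ell)$. The sequence $D_\ell$ is a submartingale, so (2) and Doob's inequality give $\mathbb E\max_{\ell\le b}D_\ell^4\le C(db)^2$. Take $b=\lceil d/\epsilon^2\rceil$, split the range $\ell>b$ dyadically, and use $(y-a)_+\le y^4/a^3$. This gives

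$$
R^*\le C\sqrt{db}+C\sum_{j\ge0}\frac{(d\,2^{j+1}b)^2}{(\epsilon\,2^jb)^3}=O(d/\epsilon).
$$

For the lower bound, arrange $2r$ shattered points into pairs $(i,\pm)$. Let $P$ be uniform on them, and let $\tau=1/2-\epsilon$. Draw $\ell=rv^2$ instances, where $v=\lfloor1/(8\epsilon)\rfloor$, and let $Y_i$ be the difference between the two counts in pair $i$.

We have $\mathbb EY_i^2=v^2$ and $\mathbb EY_i^4\le4v^4$, so Hölder's inequality gives $\mathbb E|Y_i|\ge v/2$. A set containing exactly the less frequent point of each pair has TPR $1/2$, and so its indicator belongs to $\mathcal G$. Hence

$$
R^*\ge\frac12\sum_i\mathbb E|Y_i|-\epsilon\ell\ge rv\Big(\frac14-\epsilon v\Big)\ge\frac r{128\epsilon}.
$$

**(ii)** Let the negatives be i.i.d. from the uniform distribution $Q$ on the same points. For uniformly random $\sigma\in\{-1,1\}^r$, let $P_\sigma(i,\pm):=(1\pm8\epsilon\sigma_i)/(2r)$. The set of heavier points has TPR $1/2+4\epsilon=\tau+\epsilon$ and raises $N/2$ alarms in expectation.

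Flipping one sign changes the law of the labeled sample by a Kullback–Leibler divergence of at most $3N^{\rm p}(8\epsilon)^2/r\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The stream is independent of $\sigma$, so every learned test $g$ satisfies

$$
\mathbb E[P_\sigma g-Qg]=\frac{4\epsilon}r\sum_i\mathbb E\big[\sigma_i(g(i,+)-g(i,-))\big]\le2\epsilon .
$$

Thus $\mathbb E[Qg]\ge1/2+\epsilon$ in every round, and the expected regret is at least $\epsilon N$ for some $\sigma$.

**(iii)** Choose a uniformly random half of a very large shattered set. Let $P$ be uniform on this half, draw the negatives uniformly from the other half, and shuffle the labels uniformly. Some $s\in\mathcal S$ separates the halves and has pAUC $1$.

Repeated instances can be made arbitrarily unlikely by enlarging the set. Conditionally on no repetition, the observed instances form a uniformly random tuple of distinct points, whatever the labels are. The scores are then independent of the labels.

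In that case, the largest gap between TPR and FPR is at most the two-sample Kolmogorov–Smirnov statistic of a random ordering. Its mean tends to zero as both class counts grow. The claim therefore holds on average over the halves, and hence for some fixed half.

**(iv)** Let $P$ be the point mass at the origin. Maintain an open interval, initially $(0,1)$. In round $t$, let $\vartheta_t$ be its midpoint, draw a fair sign $\sigma_t$, and present $x_t=\sigma_t(-\vartheta_t,1)$. Keep the half of the interval on which $\sigma_t(\vartheta-\vartheta_t)<0$.

For any $\vartheta$ in the final interval, the halfplane $\{x:\langle(1,\vartheta),x\rangle\ge0\}$ contains the origin and no $x_t$. On the other hand, a halfplane containing the origin contains $x$ or $-x$ for every $x$. Hence every $h\in\mathcal H$ satisfies $h(x)+h(-x)\ge Ph$. A test in $\mathcal H$ with TPR at least $\tau$, chosen before $\sigma_t$ is drawn, thus raises an alarm with probability at least $\tau/2$. ∎
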